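# The Exact Width of Constant-Factor Lifted Inference with Probabilistic Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Dissociation estimates the probability of a #P-hard query by the smallest score among a fixed set of query plans. The estimate is an upper bound, but it can be too large by a factor linear in the database size. We ask how many variables the intermediate results of such a lifted method must have before it can guarantee a bounded ratio. We answer this exactly for every Boolean self-join-free conjunctive query $q$ over tuple-independent databases, by a parameter $w(q)$ of the query. With $w(q)$ variables, one fixed expression of joins, sums and comparisons gives an upper bound within a factor $2^{O(m^3\log m)}$ on every database, where $m$ is the number of atoms. With fewer variables, no lifted expression, even with arbitrary aggregates, can tell probability $1-N^{-\eta}$ from $N^{-\eta}$ on databases of size $N$, for some $\eta=\eta(q)>0$. The parameter $w(q)$ never exceeds the width of the widest minimal plan that dissociation already evaluates. It equals 3 for all chain queries with at least four atoms.

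## 1. Introduction

Exact query evaluation over uncertain tuples is #P-hard in general [6], so systems approximate. Methods that guarantee their accuracy usually sample, or work on the lineage, which has one term for each result of the full join. Gatterbauer and Suciu [12, 13] showed how to avoid both. Any plan for a self-join-free conjunctive query, evaluated as if all its intermediate tuples were independent, overestimates the query probability. Their *propagation score* $\rho(q)$ is the smallest such estimate, and a relational engine obtains it by running all *minimal plans*.

However, the propagation score guarantees no ratio: for every unsafe query it can be off by a factor linear in the size of the database. It also has a cost that deterministic evaluation does not have, because some minimal plans carry many variables at once. This raises a question. *How wide must the intermediate results be for a method of this kind to stay within a bounded factor of the truth?*

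There are two obvious guesses. One is the width of the narrowest plan, which suffices for deterministic evaluation. The other is the total number of variables, which suffices to build the lineage. In this paper, we determine the answer for every query and show that neither guess is right in general. For example, consider

$$
\begin{aligned}
k\text{-chain:}\quad & q \,{:}{-}\, R_1(x_0,x_1),R_2(x_1,x_2),\dots,R_k(x_{k-1},x_k),\\
k\text{-snowflake:}\quad & q \,{:}{-}\, R_1(x_1),S_1(x_1,y),\dots,R_k(x_k),S_k(x_k,y).
\end{aligned}
$$

Both queries are acyclic, have $k+1$ variables, and have a plan of width 2. For the chain with $k\ge4$, exactly three variables are needed. For the snowflake, all $k+1$ are needed.

**Contributions.** Our results concern Boolean self-join-free conjunctive queries over tuple-independent databases.

1. We define the *approximation width* $w(q)$ and show that it is at most the width of the widest minimal plan (Section 3). Thus a guarantee needs no wider intermediate results than dissociation already uses.
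2. We give a deterministic expression of width $w(q)$ whose ratio depends only on the number of atoms (Section 4). It replaces the lineage by alternating sums over nested subqueries. For a fixed chain query over a domain of size $d$, it takes $O(d^3)$ arithmetic operations, while the lineage can have $d^{k+1}$ terms.
3. We prove that no narrower lifted expression can distinguish an almost certain query from an almost impossible one (Section 5). This bound needs no complexity assumption.

Our constant is too large for direct practical use, and we report no experiments. The lower bound concerns lifted expressions (Definition 1). It does not cover algorithms that use randomness or an order on the constants.

## 2. Background

**Probabilistic databases.** A database has a finite domain and assigns a probability to each tuple over it, with 0 for absent tuples. A random world contains each tuple independently. A *query* $q$ is a Boolean conjunction of a set $\mathcal A$ of $m$ atoms with distinct relation symbols. Its set of variables is $V\neq\emptyset$, and its probability is $\mathbb P(q)$. As usual, atoms contain no constants and no repeated variables. We write $\mathrm{at}(x)$ for the atoms containing $x$, and $\mathrm{Var}(A)$ for the variables of $A\subseteq\mathcal A$.

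For a valuation $y$, let $p_a(y)$ be the probability of the tuple $a(y)$, and let $p_A(y)=\prod_{a\in A}p_a(y)$. We say that $A$ is *present at* $y$ if the world contains $a(y)$ for all $a\in A$. A *witness* is a valuation of $V$ with $p_{\mathcal A}(y)>0$.

**Dissociation and minimal plans.** A query is *hierarchical* if any two sets $\mathrm{at}(x),\mathrm{at}(y)$ are nested or disjoint. These are the safe queries; all others are #P-hard [6]. A *dissociation* adds variables to atoms and replaces each tuple by independent copies, one for each value of the added variables. The score $\rho(q)$ is the least probability of a hierarchical dissociation, and $\mathbb P(q)\le\rho(q)$ [12].

The *minimal plans* are generated recursively [12, Algorithm 1]. A subquery that is not connected through its existential variables is the join of its components. A connected subquery with at least two atoms chooses a *min-cut-set*, an inclusion-minimal set of existential variables whose removal disconnects it. These variables become head variables in the recursive call and are projected away afterwards.

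**Lifted expressions.** We use a language that contains all such plans and much more, in the spirit of logics with aggregates [15].

**Definition 1 (Lifted expression).** Lifted expressions are built from tuple probabilities $p_R(\mathbf x)$, equality tests and real constants by two rules:

- Apply any function $\mathbb R^\ell\to\mathbb R$ to $\ell$ expressions.
- For a free variable $z$ of $\varphi$, apply any real-valued function to the multiset of values that $\varphi$ takes as $z$ ranges over the domain. This binds $z$.

The *width* of an expression is the largest number of free variables of any of its subexpressions.

A join is a product, and a probabilistic projection is the aggregate $1-\prod(1-\cdot)$. So the width of a plan is the largest number of variables of an intermediate result. Taking the minimum of several plans, at the root or further down, does not increase the width. A fixed expression of width $w$ built from arithmetic and sums takes $O(d^w)$ operations on a domain of size $d$.

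**Proposition 2 (Propagation has no bounded ratio).** If $q$ is not hierarchical, then for every $n\ge2$ there is a database with at most $2mn$ tuples on which $\mathbb P(q)\le2/n$ and $\rho(q)\ge1-1/e$.

*Proof.* Choose variables $x,y$ and atoms $R,S,T$ such that $S$ contains both variables, $R$ contains only $x$ of the two, and $T$ only $y$. Take the $2n$ valuations with $(x,y)=(u,v_j)$ or $(x,y)=(u_j,v)$ for $j\in[n]$, and with all other variables 0. The named constants are distinct. The database consists of the tuples these valuations use. Because of $S$, it has no other witnesses.

Give probability $1/n$ to the $R$-tuple with $x=u$ and to the $T$-tuple with $y=v$, and probability 1 to all other tuples. Then $\mathbb P(q)\le2/n$. A hierarchical dissociation adds $y$ to $R$ or $x$ to $T$. Either way, it creates $n$ independent tuples of probability $1/n$, each of which suffices to make the query true. ∎

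## 3. The approximation width

### 3.1 Blocks and boundaries

**Definition 3 (Blocks).** Let $H\subseteq\mathcal A$. Its *boundary* is $\partial H=\mathrm{Var}(H)\cap\mathrm{Var}(\mathcal A\setminus H)$, and its *interior* is $I(H)=\mathrm{Var}(H)\setminus\partial H$. Two atoms of $H$ are adjacent if they share a variable of $I(H)$. The connected components under this relation are the *blocks of* $H$. A *block* is a block of some set.

**Lemma 4 (Blocks of subsets).** Let $H\subseteq T\subseteq\mathcal A$, and let $B$ be a block of $T$.

1. $I(B)=I(T)\cap\mathrm{Var}(B)$. Hence $\partial B\subseteq\partial T$, and $B$ is the only block of $B$.
2. The blocks of $H\cap B$ are exactly the blocks of $H$ that meet $B$.

*Proof.* All atoms that contain a given variable of $I(T)$ lie in one block of $T$. This gives (1). Since $I(H)\subseteq I(T)$, a variable of $I(H)$ that occurs in $B$ occurs only in $H\cap B$. So no adjacency of $H$ leaves $B$, and inside $B$ the adjacencies of $H$ and of $H\cap B$ agree. ∎

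For a valuation $b$ of $\partial H$, let $\mathbb P_H(b)$ be the probability that $H$ is present at some extension of $b$. It is the product of $\mathbb P_B(b)$ over the blocks $B$ of $H$. In particular, $\mathbb P(q)=\mathbb P_{\mathcal A}$.

For an order $\sigma=(a_1,\dots,a_m)$ of the atoms, we write
$$A_j=\{a_1,\dots,a_j\},\qquad X_j=\mathrm{Var}(A_j).$$
The sets $\mathcal A\setminus A_j$, for $0\le j\le m$, are the *suffixes* of $\sigma$. The interior of $\mathcal A\setminus A_j$ is $V\setminus X_j$.

**Definition 5 (Approximation width).** Let $G_\sigma$ be the graph on $V$ with a clique on $\mathrm{Var}(a)$ for every atom $a$, and a clique on $\partial B$ for every block $B$ of every suffix of $\sigma$. With $\mathrm{tw}$ denoting treewidth, define
$$w(q)=1+\max_\sigma \mathrm{tw}(G_\sigma).$$

Notice that we take the *worst* order, whereas a query optimizer takes the best one.

**Example 6 (Widths).**

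- *Hierarchical queries.* A block $B$ with nonempty interior equals $\mathrm{at}(v)$ for some $v\in I(B)$. So each of its boundary variables occurs in all of its atoms. No edges are added, and $w(q)$ is the largest arity.
- *Chains and cycles.* A block is an interval of atoms, and its boundary consists of at most its two endpoints. The blocks of the suffixes of one order are nested or disjoint. So the added chords do not cross, $G_\sigma$ is outerplanar, and $w(q)\le3$. Equality holds for cycles. It also holds for $k$-chains with $k\ge4$, where the suffix $\{R_2,R_3\}$ creates a triangle.
- *Snowflakes.* The suffix $\{S_1,\dots,S_k\}$ is a block with boundary $\{x_1,\dots,x_k\}$. This makes $G_\sigma$ complete, so $w(q)=k+1$.

### 3.2 Width and minimal plans

**Proposition 7 (Minimal plans are wide enough).** Some minimal plan for $q$ has width at least $w(q)$.

*Proof.* Fix $\sigma$. In a connected subquery $S$ with at least two atoms, the existential variables of its first atom under $\sigma$ form a cut-set. Choose a min-cut-set among them. Doing so at every step defines a minimal plan. The variable sets of its joins and atoms form a tree decomposition of the query. It suffices to show that this is also a tree decomposition of $G_\sigma$.

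Let $B$ be a block of $\mathcal A\setminus A_j$. If $I(B)=\emptyset$, then $B$ is a single atom and adds no edge. Otherwise, follow the subquery $S\supseteq B$ down the recursion. While $S$ meets $A_j$, the chosen cut lies in $X_j$ and avoids $I(B)$, so $B$ stays within one component. Eventually $S\subseteq\mathcal A\setminus A_j$.

The existential variables of $S$ occur only in $S$, and they connect $S$. Hence $S=B$, and the head variables of $S$ include $\partial B$. So $\partial B$ lies in a bag. ∎

We can now state our main result.

**Theorem 8 (Exact width).** Let $q$ be a Boolean self-join-free conjunctive query with $m$ atoms.

1. There is a lifted expression $U$ of width at most $w(q)$, using only arithmetic, comparisons and sums, such that on every tuple-independent database
$$\mathbb P(q)\le U\le\alpha_m\,\mathbb P(q),\qquad \alpha_m=2^{O(m^3\log m)}.$$
2. There is an $\eta>0$ such that, for all large $N$, there are two databases, each with at most $N$ tuples and at most $N$ constants, with the following properties. Every closed lifted expression of width less than $w(q)$ has the same value on both. Yet $\mathbb P(q)\ge1-N^{-\eta}$ on one and $\mathbb P(q)\le N^{-\eta}$ on the other.

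Below width $w(q)$, the worst-case ratio is therefore polynomial in $N$, and the worst-case additive error tends to at least $1/2$. One pair of databases defeats all expressions at once. So it does not help to let the expression grow with $N$, for example by iterating.

## 4. Approximation with $w(q)$ variables

Summing the probabilities of all witnesses overcounts when a subquery $H$ has so many matches that it is likely to be true given its boundary. We call such a set *heavy*. The remaining atoms should then be counted once, and not once per match of $H$. So we would like to count each valuation at a *maximal* heavy set.

Testing maximality directly is too wide. For a chain, it joins one test for every pair of variables. We replace this test by an alternating sum in which each term involves only nested sets.

### 4.1 The algorithm

Fix the constants
$$\theta=4^{-m},\qquad \Gamma=8\cdot4^m m^m,\qquad \gamma=2\Gamma^m/\theta,\qquad \kappa=\theta/\gamma^2 .$$

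For each block $C$, the algorithm computes a score $s_C$ and a flag $h_C\in\{0,1\}$. Both are functions of a valuation of $\partial C$. For any set $H$, let $h_H$ be the product of the flags of its blocks, with $h_\emptyset=1$. We call $H$ *heavy at* $y$ if $h_H(y)=1$. This depends only on the values of $y$ on $\partial H$.

Fix a block $C$ and a valuation $b$ of $\partial C$. For $H\subseteq C$, an *$H$-valuation* is an extension of $b$ to
$$Y_H=\mathrm{Var}(C\setminus H)\cup\partial C=\mathrm{Var}(C)\setminus I(H).$$
If $H\subseteq H'\subseteq C$, then $\partial H'\subseteq Y_{H'}\subseteq Y_H$. So an $H$-valuation determines whether $H'$ is heavy.

**Algorithm 1.** For each block $C$ in order of increasing size, and each valuation $b$ of $\partial C$:

1. For each $H\subsetneq C$, compute the following sum over all $H$-valuations $y$:
$$\Lambda_H=\sum_y p_{C\setminus H}(y)\,\chi_H(y),\qquad\text{where}\quad
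\chi_H(y)=\sum_{H=H_0\subsetneq\dots\subsetneq H_\ell\subsetneq C}(-1)^\ell\prod_{j=0}^{\ell}h_{H_j}(y).$$
2. Set $s_C(b)=\min(1,\max_{H\subsetneq C}\Lambda_H)$.
3. Set $h_C(b)=1$ if $s_C(b)\ge\theta/\gamma$, and $h_C(b)=0$ otherwise.

Return $U=\prod_C\gamma\, s_C$, where $C$ ranges over the blocks of $\mathcal A$.

The sum defining $\chi_H$ ranges over chains of every length $\ell\ge0$. These correspond to ordered partitions of $C\setminus H$, so $|\chi_H|\le m^m$. If $H$ is not heavy at $y$, then $\chi_H(y)=0$. If $H$ is a maximal heavy proper subset of $C$, then $\chi_H(y)=1$.

**Example 9 (Cancellation).** Let $B,B'$ be incomparable with $B\cup B'\ne C$. If the heavy sets at $y$ are exactly $\emptyset,B,B',B\cup B'$, then $\chi_\emptyset(y)=1-3+2=0$, as desired. If they are exactly $\emptyset,B,B'$, then $\chi_\emptyset(y)=-1$, and $y$ is miscounted. We will show that miscounted valuations have little total weight.

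### 4.2 Valuations that do not cancel

The first lemma is a variant of Weisner's theorem on Möbius functions [24].

**Lemma 10 (Cancellation).** Let $\mathcal H$ be a finite family of sets with least member $H$, and let $K\not\subseteq H$. Suppose $H'\cup K\in\mathcal H$ for all $H'\in\mathcal H$. Then $\sum(-1)^\ell=0$, summed over all chains $H=H_0\subsetneq\dots\subsetneq H_\ell$ in $\mathcal H$.

*Proof.* Let $\mu(H')$ be the contribution of the chains that end in $H'$. Removing the last member of a chain shows that $\sum_{H'\subseteq T}\mu(H')=0$ for every $T\in\mathcal H$ other than $H$.

For $T\in\mathcal H$ with $K\subseteq T$, let $g(T)$ be the sum of $\mu(H')$ over all $H'$ with $H'\cup K=T$. For such $T$, we have $H'\subseteq T$ iff $H'\cup K\subseteq T$. Hence $\sum_{T'\subseteq T}g(T')=0$, and by induction every $g(T)$ is 0. The sum in the lemma is $\sum_Tg(T)$. ∎

For a set $\mathcal Y$ of $H$-valuations, define
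$$\mathrm{wt}(\mathcal Y)=\sum_{y\in\mathcal Y}p_{C\setminus H}(y),\qquad
\Pr[\mathcal Y]=\Pr[\,C\setminus H\text{ is present at some }y\in\mathcal Y\,].$$
The union bound gives $\Pr[\mathcal Y]\le\mathrm{wt}(\mathcal Y)$. Our analysis compares $s_C(b)$ with the quantities
$$\Pi_H=\Pr[\{y: h_H(y)=1\}],\qquad \Pi^C(b)=\max_{H\subsetneq C}\Pi_H .$$
Notice that $\Pi_\emptyset=\mathbb P_C(b)$. We call a block $B$ *complete* if $\Pi^B(b')\ge\theta$ implies $h_B(b')=1$, for all valuations $b'$ of $\partial B$.

The next lemma is the core of the argument. On valuations that do not cancel, the union bound is tight up to a constant.

**Lemma 11 (Surviving valuations).** Assume that all blocks $B\subsetneq C$ are complete. Let $H\subsetneq C$, and assume $\Pi_{H'}<\theta$ whenever $H\subsetneq H'\subsetneq C$. Let $\mathcal Y$ be a set of $H$-valuations with $\chi_H(y)\ne0$ for all $y\in\mathcal Y$, and with $\Pr[\mathcal Y]\le1/2$. Then
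$$\mathrm{wt}(\mathcal Y)\le2^{m+1}\Pr[\mathcal Y].$$

*Proof.* For $K\subseteq C\setminus H$ and an $(H\cup K)$-valuation $z$, let $\mathcal Y_z$ be the set of members of $\mathcal Y$ that extend $z$. Put
$$\deg_K(z)=\sum_{y\in\mathcal Y_z}p_K(y).$$
Clearly $\deg_\emptyset\le1$.

*Step 1: a second moment bound.* Suppose that $\deg_{K'}\le1$ everywhere, for all $K'\subsetneq K$. Let $\delta=\deg_K(z)>0$, and let $Z$ count the $y\in\mathcal Y_z$ at which $K$ is present. Then $\mathbb EZ=\delta$.

For $y,y'\in\mathcal Y_z$, let $K'$ be the set of atoms of $K$ on which they give different tuples. The probability that $K$ is present at both is $p_K(y)\,p_{K'}(y')$, and $y'$ agrees with $y$ on $Y_{H\cup K'}$. For fixed $y$ and $K'$, the sum of $p_{K'}(y')$ is therefore at most 1 if $K'\ne K$, and at most $\delta$ if $K'=K$. Thus $\mathbb EZ^2\le\delta^2+(2^m-1)\delta$, and
$$\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{\delta}{\delta+2^m-1}.\tag{1}$$

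*Step 2: $\deg_K\le1$ for all $K\subsetneq C\setminus H$.* Suppose not. Take a minimal $K$ that fails, with $\deg_K(z)>1$. Then $K\neq\emptyset$. By (1), with probability greater than $2^{-m}$, $K$ is present at some $y\in\mathcal Y_z$.

For $y\in\mathcal Y_z$, let $\mathcal H(y)$ be the family of sets $H'$ with $H\subseteq H'\subsetneq C$ that are heavy at $y$. Since $\chi_H(y)\ne0$, this family contains $H$, and Lemma 10 yields some $H'(y)\in\mathcal H(y)$ with $H'(y)\cup K\notin\mathcal H(y)$. There are at most $2^m$ choices for $H'(y)$. So there is one set $H'$ such that the following event has probability greater than $4^{-m}=\theta$:
$$K\text{ is present at some }y\in\mathcal Y_z\text{ with }H'(y)=H'.\tag{2}$$
Let $T=H'\cup K$. We distinguish two cases.

If $T=C$, then $C\setminus H'\subseteq K$, so (2) implies $\Pi_{H'}>\theta$. Moreover $H'\neq H$, because $K\ne C\setminus H$. This contradicts our assumption.

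If $T\ne C$, then $T$ is not heavy at the valuations in (2). Since $\partial T\subseteq Y_{H\cup K}$, its flags depend only on $z$. So $T$ has a block $B$ with $h_B(z)=0$. By Lemma 4, $H'\cap B$ is heavy at every valuation in (2). In particular, $H'\cap B\ne B$. Also $B\setminus H'\subseteq K$.

Now restrict the valuations in (2) to $\mathrm{Var}(B\setminus H')\cup\partial B$. This gives $(H'\cap B)$-valuations for the block $B$ that all agree with $z$ on $\partial B$. Hence $\Pi^B(z|_{\partial B})>\theta$. Since $B$ is complete, $h_B(z)=1$, a contradiction.

*Step 3.* We may assume $\mathrm{wt}(\mathcal Y)>0$. By Step 2, we can apply (1) with $K=C\setminus H$ and $z=b$. It gives $\Pr[\mathcal Y]\ge\mathrm{wt}(\mathcal Y)/(\mathrm{wt}(\mathcal Y)+2^m)$. Since $\Pr[\mathcal Y]\le1/2$, the claim follows. ∎

### 4.3 The guarantee

**Lemma 12 (Scores).** For every block $C$ and every $b$,
$$\Pi^C(b)/\gamma\le s_C(b)\le\gamma\,\Pi^C(b).$$
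In particular, $C$ is complete, and $h_C(b)=1$ implies $\Pi^C(b)\ge\kappa$.

*Proof.* The two consequences follow from the threshold $\theta/\gamma$. We prove the inequalities by induction on $|C|$, so all smaller blocks are complete. Write $\Pi=\Pi^C(b)$. If $\Pi=0$, then every $\Lambda_H$ is 0, so assume $\Pi>0$.

*Upper bound.* If $\Pi\ge\theta$, then $s_C(b)\le1\le\gamma\Pi$. Otherwise Lemma 11 applies to every $H$, with $\mathcal Y=\{y:\chi_H(y)\ne0\}$. It gives $\Lambda_H\le m^m2^{m+1}\Pi_H\le\gamma\Pi$.

*Lower bound.* Choose $H\subsetneq C$ to maximize $\Gamma^{|H|}\min(\Pi_H,\theta)$, and let $t=\min(\Pi_H,\theta)$. By this choice,
$$t\ge\theta\,\Pi/\Gamma^m,\qquad\text{and}\qquad \Pi_{H'}\le t/\Gamma<\theta\quad\text{whenever } H\subsetneq H'\subsetneq C .$$

Split the $H$-valuations at which $H$ is heavy into two sets. The set $\mathcal Y_1$ contains those at which $H$ is a maximal heavy proper subset of $C$, and $\mathcal Y_2$ contains the rest. If $C\setminus H$ is present at some $y\in\mathcal Y_2$, then the event defining $\Pi_{H'}$ occurs for some $H'\supsetneq H$. Hence
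$$\Pr[\mathcal Y_2]\le2^mt/\Gamma\le t/4.$$

On $\mathcal Y_1$ we have $\chi_H=1$, so its contribution to $\Lambda_H$ is
$$\mathrm{wt}(\mathcal Y_1)\ge\Pr[\mathcal Y_1]\ge\Pi_H-t/4\ge3t/4 .$$
Apply Lemma 11 to the members of $\mathcal Y_2$ with $\chi_H\ne0$. Their contribution has absolute value at most
$$m^m\cdot2^{m+1}\cdot2^mt/\Gamma=t/4.$$
Thus $\Lambda_H\ge t/2$, and $s_C(b)\ge t/2\ge\Pi/\gamma$. ∎

**Lemma 13 (Heavy sets are likely).** If $H$ is heavy at $y$, then $\mathbb P_H(y)\ge\kappa^{|H|}$. For every block $C$ and every $b$,
$$\kappa^{|C|-1}\,\Pi^C(b)\le\mathbb P_C(b)\le\Pi^C(b).$$

*Proof.* We use induction on the number of atoms. Both $h_H$ and $\mathbb P_H$ factor over blocks, so it suffices to treat a block $C$. The right inequality holds because $\mathbb P_C(b)=\Pi_\emptyset$.

Let $H\subsetneq C$, and reveal the relations in $C\setminus H$. With probability $\Pi_H$, there is an $H$-valuation $y$ at which $C\setminus H$ is present and $H$ is heavy. Choose one. Since $q$ has no self-joins, the relations in $H$ are independent of what was revealed. By induction, they extend $y$ to a match of $C$ with probability at least $\kappa^{|H|}$. This proves the left inequality.

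If $h_C(b)=1$, then $\Pi^C(b)\ge\kappa$ by Lemma 12, and so $\mathbb P_C(b)\ge\kappa^{|C|}$. ∎

*Proof of Theorem 8(1).* Lemmas 12 and 13 give
$$\mathbb P_C\le\gamma s_C\le\gamma^2\kappa^{-|C|}\,\mathbb P_C .$$
Multiplying over the blocks of $\mathcal A$ yields $\mathbb P(q)\le U\le\gamma^{2m}\kappa^{-m}\,\mathbb P(q)$. Since $\log\gamma=O(m^2\log m)$, the ratio is as claimed.

We bound the width by induction on $|C|$. Expand $\Lambda_H$ into one term per chain $H_0\subsetneq\dots\subsetneq H_\ell\subsetneq C$. Up to its sign, such a term is a sum over the variables $Y_H\setminus\partial C$ of a product of two kinds of factors:

- the probabilities $p_a$, for $a\in C\setminus H$;
- the flags $h_B$, for the blocks $B$ of the sets $H_j$.

Choose an order $\sigma$ in which $H_0,\dots,H_\ell$ and $C$ are all suffixes. The variables of each factor form a clique of $G_\sigma$, and so does $\partial C$. Take a tree decomposition of $G_\sigma[Y_H]$ with bags of size at most $w(q)$, rooted at a bag containing $\partial C$. Sum out the variables from the leaves upward. Every intermediate result then has its free variables inside one bag. All remaining operations for $C$ have only the free variables $\partial C$. ∎

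**Head variables.** For a non-Boolean query, add one atom containing exactly the head variables, and call the resulting Boolean query $q^+$. Then multiply $\gamma s_C$ over the blocks $C$ of the original set of atoms. This estimates the probabilities of all answers at once, with width at most $w(q^+)$. Two answers whose probabilities differ by more than a factor $\alpha_{m+1}$ are ranked correctly. For the chain queries with head $(x_0,x_k)$ and $k\ge2$ used in the experiments of [12], $q^+$ is a cycle, so three variables suffice.

## 5. Fewer variables do not suffice

Fix an order $\sigma$ with $\mathrm{tw}(G_\sigma)=k$, where $k=w(q)-1$. We first build two deterministic databases that width $k$ cannot distinguish, but that differ in a certain count. We then turn this difference into a gap between probabilities.

### 5.1 A tree of copies of the query

We call $X_j\setminus X_{j-1}$ the variables of *level* $j$. For an integer $r\ge1$, the structure $F_r$ has one copy of each level-$j$ variable for each word in $[r]^{j-1}$. Each word $\omega\in[r]^{m-1}$ defines a copy $q_\omega$ of the query, which uses at level $j$ the variables indexed by the first $j-1$ letters of $\omega$. The tuples of $F_r$ are the atoms of all the $q_\omega$.

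Let $F=F_{|V|+1}$. Let $G$ be its Gaifman graph, in which two elements are adjacent if they occur in a common tuple.

**Lemma 14 (Treewidth).** $\mathrm{tw}(G)\ge k$.

*Proof.* We show that $G_\sigma$ is a minor of $G$. Identify $V$ with the variables of $q_{1\cdots1}$. For each $1\le j<m$, there are $|V|$ words that differ from $1\cdots1$ only in position $j$. Their copies of the query share $X_j$ with $q_{1\cdots1}$ and have fresh copies of $V\setminus X_j$. All these fresh copies, for all $j$, are pairwise disjoint.

Let $B$ be a block of $\mathcal A\setminus A_j$ with nonempty interior. Each fresh copy of $I(B)$ is connected and adjacent to every vertex of $\partial B$. Contract a separate copy into each vertex of $\partial B$. This makes $\partial B$ a clique. Different blocks of one suffix have disjoint interiors, so all these contractions can be made together. The remaining blocks add no edges to $G_\sigma$. ∎

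### 5.2 Two indistinguishable databases

We use the construction of Cai, Fürer and Immerman [4], in the form given by Roberson [21]. Let $u$ be a vertex of $G$ or the symbol $\bot$. The deterministic database $E_u$ is defined as follows.

- Its elements are the pairs $(v,S)$, where $v$ is a vertex of $G$, called the *base*, and $S$ is a set of edges at $v$. We require $|S|$ to be odd if $v=u$ and even otherwise.
- A relation contains $((v_1,S_1),\dots,(v_\ell,S_\ell))$ if it contains $(v_1,\dots,v_\ell)$ in $F$, and for all $i\ne j$ the edge $v_iv_j$ lies in both or neither of $S_i,S_j$.

Given a path from $u$ to $u'$ in $G$, toggle each of its edges in the sets at both endpoints of that edge. This is an isomorphism $E_u\to E_{u'}$. It preserves bases and fixes every element whose base is off the path.

By the theorem of Seymour and Thomas [23], a graph of treewidth at least $k$ has a *haven*. This is a map $\beta$ that assigns to each set $Y$ of at most $k$ vertices a connected component $\beta(Y)$ of $G-Y$, such that $\beta(Y')\subseteq\beta(Y)$ whenever $Y\subseteq Y'$. Fix a haven and a vertex $u\in\beta(\emptyset)$.

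In a product of databases, elements are sequences, and a tuple belongs to a relation if it does so in every coordinate. We write $E^n$ for the $n$-fold power of $E$, and $\hom(F,E)$ for the number of homomorphisms from $F$ to $E$.

**Lemma 15 (Indistinguishability).**

1. $\hom(F,E_\bot)>\hom(F,E_u)$.
2. Give all tuples of each relation one common probability, the same in $E_\bot^n$ and in $E_u^n$. Then every closed lifted expression of width at most $k$ has the same value on both.

*Proof.* (1) Taking bases turns a homomorphism into either database into a homomorphism $\psi:F\to F$. The homomorphisms with a given $\psi$ are the solutions of a linear system over $\mathbb F_2$. The coefficient matrix is the same for both databases, and the system for $E_\bot$ is homogeneous. So $E_\bot$ has at least as many solutions as $E_u$, and at least one.

If $\psi$ is the identity, then $E_u$ has none. Indeed, each edge would be chosen at both of its ends or at neither, while the sizes of the sets $S$ would have an odd sum.

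(2) For $\mathbf u=(u_1,\dots,u_n)$, let $E_{\mathbf u}=E_{u_1}\times\dots\times E_{u_n}$, with the same tuple probabilities. We prove the following claim by induction on an expression $\varphi$ of width at most $k$.

> Let $\mathbf e$ assign elements of $E_\bot^n$ to the free variables of $\varphi$, and let $Y_i$ be the set of bases of their $i$th coordinates. If $u_i\in\beta(Y_i)$ for all $i$, then $\varphi(\mathbf e)$ has the same value in $E_\bot^n$ and in $E_{\mathbf u}$.

Since $u_i\notin Y_i$, these elements exist in both databases and satisfy the same atoms. This settles atomic expressions. Function application follows from the monotonicity of $\beta$.

Now let $\varphi$ aggregate $\varphi'$ over $z$. Then $|Y_i|\le k-1$. Partition both domains by the sequence $\mathbf v$ of bases. For each $\mathbf v$, choose $u_i'\in\beta(Y_i\cup\{v_i\})\subseteq\beta(Y_i)$. Paths from $u_i$ to $u_i'$ inside $\beta(Y_i)$ give an isomorphism $E_{\mathbf u}\to E_{\mathbf u'}$ that fixes $\mathbf e$ and preserves bases. So, as $z$ ranges over the elements with bases $\mathbf v$, the expression $\varphi'$ takes the same multiset of values in $E_{\mathbf u}$ as in $E_{\mathbf u'}$. By induction, it takes that multiset in $E_\bot^n$ as well. This holds for every $\mathbf v$, so the aggregates agree. ∎

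### 5.3 From counts to probabilities

Let $E$ be a deterministic database whose set $\mathcal W$ of witnesses is nonempty. For a distribution $\nu$ on $\mathcal W$, let $\mathrm{Ent}_\nu(A)$ be the entropy, in nats, of its marginal on $\mathrm{Var}(A)$. For real $r>0$, define
$$\Phi_E(r)=\max_\nu\sum_{j=1}^m r^{j-1}\big(\mathrm{Ent}_\nu(A_j)-\mathrm{Ent}_\nu(A_{j-1})\big).$$

**Lemma 16 (Interpolation).** $\Phi_E$ is real-analytic on $(0,\infty)$, and $\Phi_E(r)=\log\hom(F_r,E)$ for all integers $r\ge1$.

*Proof.* We define $Q_j(x)$ for the restrictions $x$ of witnesses to $X_j$. Put $Q_m(x)=1$, and
$$Q_{j-1}(x)=\sum_{x'}Q_j(x')^r,$$
where $x'$ ranges over the restrictions of witnesses to $X_j$ that extend $x$. Each $Q_j(x)$ is a positive analytic function of $r$. For integer $r$, the recursion assigns the variables of $F_r$ level by level, so $Q_0=\hom(F_r,E)$.

For positive numbers $z_i$, the maximum of $\sum_i\nu_i\log(z_i/\nu_i)$ over all distributions is $\log\sum_iz_i$. Apply this with $z_{x'}=Q_j(x')^r$ to the conditional distribution of level $j$, for $j=m,\dots,1$. We obtain $\Phi_E(r)=\log Q_0$. ∎

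**Lemma 17 (Powers).** Let $c_1,\dots,c_m\ge0$, and write $c(A)=\sum_{a_j\in A}c_j$. In $E^n$, give every tuple of the relation of $a_j$ the probability $e^{-nc_j}$.

1. If $\max_\nu\min_A\,(\mathrm{Ent}_\nu(A)-c(A))<0$, then $\mathbb P(q)\le e^{-\Omega(n)}$.
2. If some $\nu$ satisfies $\mathrm{Ent}_\nu(A)>c(A)$ for all $A$ with $c(A)>0$, then $\mathbb P(q)\ge1-e^{-\Omega(n)}$.

*Proof.* A witness in $E^n$ is a sequence in $\mathcal W^n$. Its *type* is its empirical distribution, and there are at most $(n+1)^{|\mathcal W|}$ types. Let $M_A$ be the number of distinct restrictions to $\mathrm{Var}(A)$ of the witnesses of a type $\nu$. These restrictions form the type class of the marginal of $\nu$. The standard bounds on type classes [5, Section 11.1] give
$$(n+1)^{-|\mathcal W|}\,e^{n\,\mathrm{Ent}_\nu(A)}\le M_A\le e^{n\,\mathrm{Ent}_\nu(A)} .$$

(1) For every $A$, the probability that some witness of type $\nu$ is present is at most $M_Ae^{-nc(A)}$. Choose the best $A$ for each type, and sum over the types.

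(2) Choose types $\nu_n\to\nu$, and let $Z$ count the present witnesses of type $\nu_n$. Consider the pairs of such witnesses that share their tuples in exactly the atoms $A$. By symmetry under permuting coordinates, they make up at most a fraction $1/M_A$ of all pairs. The probability that both members are present is $e^{nc(A)}$ times the product of their probabilities. In particular, they are independent if $c(A)=0$. Chebyshev's inequality now gives
$$\Pr[Z=0]\le\sum_{A:\,c(A)>0}\frac{e^{nc(A)}}{M_A}=e^{-\Omega(n)}. \qquad ∎$$

*Proof of Theorem 8(2).* By Lemma 15(1), $E_\bot$ has a witness. If $E_u$ has none, we use these two databases with all probabilities 1 and are done.

Otherwise, Lemmas 15(1) and 16 show that $\Phi_{E_\bot}$ and $\Phi_{E_u}$ differ at $r=|V|+1$. Both functions are analytic, so they also differ at some $r\in(0,1)$. Fix this $r$, and name the two databases $E,E'$ so that $\Phi_E(r)>\Phi_{E'}(r)$. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)\Phi_E(r)>\Phi_{E'}(r)$. Let $\nu$ attain $\Phi_E(r)$, and set
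$$c_j=(1-\varepsilon)\big(\mathrm{Ent}_\nu(A_j)-\mathrm{Ent}_\nu(A_{j-1})\big)\ge0 .$$
Use these values to define the probabilities in both $E^n$ and $E'^n$.

*The query is almost certain on $E^n$.* The chain rule, and the fact that conditioning reduces entropy, give
$$\mathrm{Ent}_\nu(A)\ge\sum_{a_j\in A}\big(\mathrm{Ent}_\nu(A_j)-\mathrm{Ent}_\nu(A_{j-1})\big)=\frac{c(A)}{1-\varepsilon}.$$
So Lemma 17(2) applies.

*The query is almost impossible on $E'^n$.* Put $\lambda_j=r^{j-1}-r^j$ for $j<m$, and $\lambda_m=r^{m-1}$. Because $r<1$, these weights are positive, and they sum to 1. For every distribution $\nu'$ on the witnesses of $E'$, summation by parts gives
$$\min_A\big(\mathrm{Ent}_{\nu'}(A)-c(A)\big)\le\sum_{j=1}^m\lambda_j\big(\mathrm{Ent}_{\nu'}(A_j)-c(A_j)\big)\le\Phi_{E'}(r)-(1-\varepsilon)\Phi_E(r)<0 .$$
So Lemma 17(1) applies.

Both powers have at most $L^n$ tuples and constants, for some $L\ge2$ that depends only on $q$. Take $n=\lfloor\log_LN\rfloor$. Then $e^{-\Omega(n)}\le N^{-\eta}$ for some $\eta>0$ and all large $N$. By Lemma 15(2), the two databases agree on all closed expressions of width less than $w(q)$. ∎

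## 6. Related Work

**Dissociation.** The propagation score and the minimal plans are due to Gatterbauer and Suciu [12, 13]. They prove that the score is exact for safe queries, and that its relative error vanishes when the probabilities of a fixed database are scaled toward 0. Later work tightens dissociation bounds on the lineage, by optimizing and refining them [16] or by choosing a plan for each witness [18]. We know of no earlier deterministic method with a data-independent ratio at the width of the minimal plans, and no earlier lower bound on the width that such a ratio requires.

**Approximation with guarantees.** The Karp–Luby estimator [17] and anytime decomposition [19] reach any desired accuracy from the lineage. Randomized schemes that avoid the lineage are known for self-join-free queries of bounded hypertree width [3], for queries on probabilistic graphs [1], and for two-terminal reliability [10]. They are far more accurate than Algorithm 1, but they are not lifted expressions, and Theorem 8(2) does not apply to them.

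**Monotone formulas.** Replacing a likely family of terms by its common part, and applying the second moment method to what remains, is an established technique [11, 22]; see also [20]. With the lineage in hand, such arguments already give a query-dependent constant factor, and we do not claim that as new. Our contribution is to reach width $w(q)$, through the cancellation in Lemma 11. Möbius cancellation also drives the dichotomy for unions of conjunctive queries [7]. There the lattice depends on the query alone, whereas our family of heavy sets changes with each valuation.

**Counting logics.** The closest work to our lower bound is by Göbel, Goldberg and Roth [14]. They show that the Weisfeiler–Leman dimension of exactly counting the answers to a connected conjunctive query over graphs is its semantic extension width, a relative of quantified star size [9]. Their extension graph adds boundary cliques for one set of free variables, while $G_\sigma$ does so for a nested sequence of such sets. Sections 5.1 and 5.2 adapt their strategy of cloning variables and applying the construction of [4, 21], and the use of treewidth games follows [8]. The passage from counts to probabilities in Section 5.3 was suggested by the work of Bolthausen and Kistler [2], who show that a nonhierarchical random energy model is governed by a chain of nested index sets.

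## 7. Conclusions and Outlook

For Boolean self-join-free conjunctive queries, lifted approximation has a sharp threshold in the number of variables. At width $w(q)$, a fixed expression stays within a factor that is independent of the data. Below it, no lifted expression separates probabilities near 0 from probabilities near 1. The minimal plans of dissociation are always wide enough for a guarantee, although their minimum does not provide one.

Two questions remain open. We do not know whether the ratio can be reduced to $2^{O(m)}$ at the same width. We also do not know the right width for queries with self-joins, where the independence used in Lemma 13 fails.
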